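# How Many Entries Are Needed to Estimate Matrix Coherence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the Nyström method with uniform sampling depend on the coherence of the input matrix. Talwalkar and Rostamizadeh, who introduced this dependence, suggested that coherence might be estimated from a subset of the matrix entries. We determine how many adaptively chosen entries are needed, up to logarithmic factors, in terms of the dimension, the target rank, the accuracy and the size of the spectral tail. For an $n\times n$ positive semidefinite matrix of rank $k$, even a very crude estimate requires $\Omega(nk)$ entries, the cost of recovering the whole matrix. For a full-rank matrix within one percent of rank one in Frobenius norm, a constant-factor estimate requires $\Omega(n^{4/3})$ entries, although a near-optimal rank-one approximation needs only $\widetilde O(n)$. We give an estimator that attains these bounds.

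## 1 Introduction

The Nyström method approximates a symmetric positive semidefinite (SPSD) matrix $G$ from a few of its columns, and is used when $G$ is too large to evaluate in full. Talwalkar and Rostamizadeh (2010) showed that $O(k\mu^2\log k)$ uniformly sampled columns recover a matrix of rank $k$, where the coherence $\mu$ is the largest entry of its singular vectors, multiplied by $\sqrt n$. Gittens (2011) and Gittens and Mahoney (2016) proved coherence-based bounds for full-rank matrices.

To use such a bound one has to know the coherence. Talwalkar and Rostamizadeh therefore closed their paper by proposing to estimate it from a subset of the entries. Mohri and Talwalkar (2011) gave an estimator based on random columns, and showed that it fails when the coherence comes from one column that the sample misses. This obstacle does not apply to an algorithm that can inspect single entries, such as those on the diagonal. The estimators of Drineas *et al.* (2012) and Palitta and Portaro (2026) work with sketches of, or products with, the whole matrix.

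More is known about approximation in Euclidean norms. Musco and Woodruff (2017) and Bakshi *et al.* (2020) compute a near-optimal rank-$k$ approximation of any SPSD matrix from $\widetilde O(nk)$ entries. Bhattacharjee *et al.* (2026) and Menand and Waingarten (2026) approximate leading eigenvectors of matrices with bounded entries in sublinear time. These guarantees do not determine coherence, which can double when a singular vector moves by $O(n^{-1/2})$.

In this work we show that coherence can be polynomially harder to obtain than a low-rank approximation. Split the indices into $n^{1/3}$ equal blocks with normalized indicator vectors $w_a$, let $u$ be the constant unit vector, and consider

$$G=2uu^\top+n^{-1/6}\sum_a w_aw_a^\top+n^{-1/2}I. \tag{1}$$

The top singular vector is $u$, and the spectral tail has bounded Frobenius norm. Now add $n^{-2/3}$ to the entries that join one index $j$ to one other block. The matrix stays SPSD and keeps its diagonal, but coordinate $j$ of the top singular vector grows by a constant factor. There are about $n^{4/3}$ places to hide this change.

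Our main contribution is to show that examples of this kind, together with a separate low-rank example, are the worst possible. Scale the leading $k$ spectral gaps to be at least one, and let $T$ and $F$ bound the trace and Frobenius norm of the tail. We prove that the number of entries needed for a $(1+\varepsilon)$-factor estimate is

$$\widetilde\Theta\big(n(k+q)\big),\qquad q=\min\Big\{n,\ \frac T\varepsilon,\ \Big(\frac{TF}{\varepsilon^2}\Big)^{2/3}\Big\}. \tag{2}$$

Talwalkar and Rostamizadeh measure closeness to low rank both by the share of the trace that is captured and by relative Frobenius error. For $k=1$, a small tail in the first sense makes coherence estimation nearly linear, while in the second sense the cost is $\widetilde\Theta(n^{4/3})$. To our knowledge, both the lower and the upper bounds in (2) are new.

Section 2 defines the model and collects sampling tools. Section 3 proves the lower bounds, and Section 4 constructs the matching estimator.

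## 2 Preliminaries

Let $G\in\mathbb R^{n\times n}$ be SPSD with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. We write $V_k$ for its top $k$ singular vectors and $G_k$ for its best rank-$k$ approximation. The $j$th column and row of a matrix $X$ are $X^{(j)}$ and $X_{(j)}$, and $P_H$ is the orthogonal projector onto a subspace $H$.

We assume that $n$ exceeds a sufficiently large constant. A tilde hides powers of $\log n$ only. "With high probability" means with probability $1-n^{-c}$, where $c$ can be made arbitrarily large by adjusting constants.

### 2.1 Coherence and the entry model

**Definition 1** (Coherence; Talwalkar and Rostamizadeh, 2010)**.** $\mu(V_k)=\sqrt n\max_{i,j}|(V_k)_{ij}|$.

Singular vectors are stable only when the eigenvalues are separated, so we measure the tail in units of the gap.

**Definition 2.** *The class $\mathcal G(n,k,T,F)$ consists of the $n\times n$ SPSD matrices with*

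$$\sigma_i-\sigma_{i+1}\ge1\ \ (i\le k),\qquad \operatorname{tr}(G-G_k)\le T,\qquad \|G-G_k\|_F\le F.$$

By Cauchy–Schwarz there is no loss in assuming $T\le\sqrt nF$.

An algorithm knows the class, may use randomness, and reads exact entries of $G$ adaptively. Its cost is the maximum number of entries it reads. It must succeed with probability $2/3$ on every matrix in the class. An estimate *within a factor $M$* is a number in $[\mu,M\mu]$.

### 2.2 Sampling tools

We use the matrix Bernstein inequality (Tropp, 2012). Let $Z_i$ be independent centered matrices of size at most $n\times n$, with $\|Z_i\|_2\le R$. If $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$, then $\|\sum Z_i\|_2=O(\sqrt{v\log n}+R\log n)$ with high probability. The following is a standard consequence, where $C_0$ is a large constant.

**Lemma 1.** *Let $x_1,\dots,x_n$ have dimension at most $n$, let $\Sigma=\sum x_ix_i^\top$, and let $\kappa\ge0$ with $\Sigma+\kappa I\succ0$. Put each $i$ in $S$ independently with probability*

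$$p_i\ge\min\{1,\ C_0\log n\cdot x_i^\top(\Sigma+\kappa I)^{-1}x_i\},$$

*and let $\widehat\Sigma=\sum_{i\in S}x_ix_i^\top/p_i$. With high probability, $|S|=O(\sum p_i+\log n)$ and*

$$\tfrac12(\Sigma+\kappa I)\preceq\widehat\Sigma+\kappa I\preceq\tfrac32(\Sigma+\kappa I).$$

**Theorem 1** (Musco and Musco, 2017; see also Musco and Woodruff, 2017)**.** *Let $A\succ0$ be $n\times n$, let $1\le d<n$, and put $\kappa=\operatorname{tr}(A-A_d)/d$. From $\widetilde O(nd)$ entries one can compute, with probability $0.99$, overestimates of all the ridge leverage scores $(A(A+\kappa I)^{-1})_{jj}$ whose sum is $O(d)$.*

The last tool is leverage score regression (Drineas *et al.*, 2006), boosted by the median device of Nemirovsky and Yudin (1983).

**Lemma 2.** *Let $H$ be a known subspace of dimension $h$, and let $x$ be an unknown vector with at most $n$ coordinates. With high probability:*

*(a) From $\widetilde O(h)$ coordinates we can find $x'$ with $\|x-x'\|^2\le2\|(I-P_H)x\|^2$.*

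*(b) For $0<\gamma\le1$, from $\widetilde O(h/\gamma)$ coordinates we can find $z\in H$ with $\|z-P_Hx\|^2\le\gamma\|x\|^2$.*

*Proof.* Suppose that an estimate lies within $r$ of its target with probability $3/4$. Among $O(\log n)$ independent copies, choose the one at which the smallest ball containing a majority of the copies is centered. With high probability it lies within $3r$ of the target.

Let $U$ be an orthonormal basis matrix of $H$, with rows $u_i^\top$. Sample $i$ with probability $p_i=\min\{1,\omega\|u_i\|^2\}$ and set $\xi(x)=\sum_{i\in S}x_iu_i/p_i$. Then $\mathbb E\|\xi(x)-U^\top x\|^2\le\|x\|^2/\omega$. Taking $\omega=36/\gamma$ and boosting proves (b).

For (a), take $\omega=C_0\log n$, so that $\widehat\Sigma=\sum_{i\in S}u_iu_i^\top/p_i\succeq I/2$ by Lemma 1. With $y=(I-P_H)x$ we have $\widehat\Sigma^{-1}\xi(x)=U^\top x+\widehat\Sigma^{-1}\xi(y)$. Since $U^\top y=0$, the last term has norm at most $\|y\|/3$ with probability $3/4$. Boost this estimate and multiply it by $U$. □

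## 3 Lower bounds

Both constructions use columns of the orthogonal discrete cosine matrix. In dimension $n$ its entries are at most $\sqrt{2/n}$ in absolute value.

### 3.1 Low-rank matrices

Pivoted Cholesky factorization recovers an SPSD matrix of rank $k$ from its diagonal and $k$ columns. We show that separating nearly minimal from nearly maximal coherence costs a constant fraction of this.

**Theorem 2.** *Let $1\le k\le n/4$. Distinguishing $\mu(V_k)\le2$ from $\mu(V_k)\ge\sqrt n/2$ on $\mathcal G(n,k,0,0)$ requires at least $nk/7$ entries.*

*Proof.* Let $[U\ \ u]$ consist of $k$ cosine vectors, where $U$ has $k-1$ columns. Obtain $Y$ from $U\operatorname{diag}(k-1,\dots,1)$ by adding independent uniform variables on $[-\delta,\delta]$ to its entries. Put $z_0=u$ and $z_j=u+20e_j$ for $1\le j\le n$, and define

$$G^j=YY^\top+\eta z_jz_j^\top\qquad(0\le j\le n).$$

The matrices $G^j$ and $G^0$ differ only in row and column $j$.

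Let $\Pi=I-UU^\top$. As $\delta,\eta\to0$, the top $k-1$ singular vectors of $G^j$ tend to the columns of $U$, up to sign, and its range tends to the span of $U$ and $z_j$. Its $k$th singular vector therefore tends to $\pm\Pi z_j/\|\Pi z_j\|$. For $j=0$ this is $\pm u$. For $j\ge1$ we have $\Pi_{jj}\ge1/2$, so its $j$th coordinate has absolute value at least

$$\frac{20\Pi_{jj}-1}{20\sqrt{\Pi_{jj}}+1}>\frac12 .$$

Fix a small $\delta$. For all small $\eta>0$ and all outcomes of $Y$, the matrices have rank $k$ and distinct nonzero eigenvalues, $G^0$ has coherence at most $2$, and the others have coherence at least $\sqrt n/2$. Once $\eta$ is fixed, compactness allows a common rescaling that makes the leading $k$ gaps at least one.

Fix $j\ge1$, the algorithm's coins, and the rows $y_i$ of $Y$ with $i\ne j$. We identify the positions $(i,j)$ and $(j,i)$. For $I\subseteq\{1,\dots,n\}$ with $|I|<k$, consider the event that the algorithm reads exactly the positions $I$ in row $j$ and answers "low". This event is determined by the entries at those positions. Under either $G^0$ or $G^j$, these entries equal

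$$f_I(y_j)=(\langle y_i,y_j\rangle)_{i\in I}$$

plus $\eta$ times a fixed vector.

The Jacobian of $f_I$ has rows $y_i$ for $i\in I\setminus\{j\}$, and $2y_j$ if $j\in I$. These rows are almost surely independent in $\mathbb R^{k-1}$. Hence $f_I(y_j)$ has a density for almost every choice of the other rows. Translation is continuous in $L^1$, so the two probabilities of our event differ by at most a quantity that tends to zero with $\eta$ and does not depend on the algorithm. Sum this quantity over $I$ and average over the other rows. By dominated convergence, we can fix $\eta$ so that the result is at most $1/30$ for every $j$.

Let $r_j$ be the number of positions read in row $j$. Then

$$\tfrac13\ge\Pr_{G^j}[\text{low}]\ge\Pr_{G^0}[\text{low},\ r_j<k]-\tfrac1{30}\ge\tfrac23-\Pr_{G^0}[r_j\ge k]-\tfrac1{30}.$$

Thus $\mathbb E_{G^0}r_j\ge3k/10$. Each entry is counted in at most two rows, so the cost is at least $3nk/20$. □

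### 3.2 Full-rank matrices

We now analyze example (1). The counting step is the block sensitivity argument of Nisan (1991). Hidden blocks also appear in the lower bound of Musco and Woodruff (2017). Here the blocks are known, and only a link from one index to one block is hidden.

**Lemma 3.** *Let $N=mb$ with integers $m\ge2$ and $b\ge196$. Let $0<\lambda\le1$ and $\theta>0$ satisfy $\lambda\theta\le1/4$. There is a family of $N\times N$ SPSD matrices with a common constant diagonal, with $\sigma_1-\sigma_2\ge1$, and with*

$$\sigma_{i+1}\le2\theta+2\lambda\mathbf 1_{\{i\le m\}}\qquad(i\ge1), \tag{3}$$

*on which distinguishing $\mu(V_1)=1$ from $\mu(V_1)\ge1+\sqrt{\lambda\theta b}/14$ requires $Nm/12$ entries.*

*Proof.* Partition the indices into blocks $S_1,\dots,S_m$ of size $b$, with normalized indicators $w_a$. Let $u=\mathbf 1/\sqrt N$ and $g=\sqrt{\lambda\theta}\le1/2$. For $j\notin S_a$, put

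$$A^0=\lambda\sum_cw_cw_c^\top+\theta I,\qquad A^{ja}=A^0+g(e_jw_a^\top+w_ae_j^\top).$$

The family consists of $G^0=2uu^\top+A^0$ and all the matrices $G^{ja}=2uu^\top+A^{ja}$.

*Spectrum.* We have

$$\pm g(e_jw_a^\top+w_ae_j^\top)\preceq\lambda w_aw_a^\top+\theta e_je_j^\top\preceq A^0.$$

Thus $0\preceq A^{ja}\preceq2A^0$, and interlacing gives (3). The top singular vector of $G^0$ is $u$, with gap $2$. The perturbation has norm $g$, so the gap of $G^{ja}$ is at least one.

*Coherence.* Let $(\sigma,v)$ be the top eigenpair of $G^{ja}$, with $\|v\|=1$. By the Perron–Frobenius theorem we may take $v>0$. Put $\omega=\sigma-\lambda-\theta$. The Rayleigh quotients at $u$ and $v$ give

$$2\le\omega\le2\langle u,v\rangle^2+g.$$

Hence $\omega\le2+g$ and $\langle u,v\rangle\ge1-g/2$, so that

$$x:=\frac{2\langle u,v\rangle}{\omega\sqrt N}\ge\frac{1-g}{\sqrt N}.$$

Row $i$ of the eigenvalue equation gives $(\omega+\lambda)v_i\ge\omega x+\lambda v_{\min}$, and therefore $v_{\min}\ge x$. Row $j$ has the additional term $g\langle w_a,v\rangle\ge g\sqrt b\,x$. Since $\omega+\lambda\le7/2$ and $\sqrt b\ge14$,

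$$\sqrt N\,v_j\ge(1-g)\Big(1+\frac{2g\sqrt b}7\Big)\ge1-g+\frac{g\sqrt b}7\ge1+\frac{g\sqrt b}{14}.$$

*Counting.* On input $G^0$, a correct algorithm must read an entry at which $G^{ja}$ differs from $G^0$ with probability at least $1/3$. This holds for each of the $N(m-1)$ pairs $(j,a)$. One entry serves at most two pairs, so the cost is at least $N(m-1)/6\ge Nm/12$. □

**Theorem 3.** *Let $1\le k\le n/4$, $0<T\le\sqrt nF$ and $\varepsilon>0$, and assume that $\varepsilon\le1$ or $F\le1$. If the quantity $q$ in (2) is at least $2\cdot10^4$, then estimating $\mu(V_k)$ within a factor $1+\varepsilon$ on $\mathcal G(n,k,T,F)$ requires $\Omega(nq)$ entries.*

*Proof.* Choose

$$m=\lfloor10^{-4}q\rfloor,\qquad b=\Big\lfloor\frac n{4m}\Big\rfloor,\qquad\theta=\frac T{4n},\qquad\lambda=\frac{225\varepsilon^2}{\theta b}.$$

Then $b\ge2500$, $n/8\le N\le n/4$ and $\lambda\le7200\varepsilon^2m/T$. The tail bounds supplied by (3) are

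$$2N\theta+2m\lambda\le\frac T8+\frac{14400\,\varepsilon^2m^2}T\le T,$$

$$2\sqrt N\theta+2\sqrt m\lambda\le\frac F4+\frac{14400\,\varepsilon^2m^{3/2}}T\le F.$$

If $\varepsilon\le1$, then $\lambda\le0.72$ and $\lambda\theta\le0.09$. If $F\le1$, the second display gives $\lambda,\theta\le1/2$. In both cases Lemma 3 applies, and the two coherences differ by a factor of at least $1+15\varepsilon/14$.

On the other $n-N$ coordinates, place a fixed matrix of rank $k-1$ with cosine eigenvectors and sufficiently large, separated eigenvalues. The direct sum lies in $\mathcal G(n,k,T,F)$. The added eigenvectors have entries at most $\sqrt{8/(3n)}<1/\sqrt N$, so the ratio of the coherences is unchanged. □

## 4 A matching estimator

The estimator first approximates $G$ with a known error bound for every row, and then samples each row of the residual in proportion to its bound. Sampling a residual to reduce variance is a familiar idea, used for example in trace estimation by Meyer *et al.* (2021). A Frobenius bound on the residual would not be enough here, because it does not say which rows need more samples.

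### 4.1 Approximating every row

Like Musco and Woodruff (2017), we read a square submatrix and extend it by regression. We add a halving step that also controls the regression error in spectral norm.

**Lemma 4.** *Suppose we know $\lambda>0$, an integer $1\le d<n$ and a number $T$ such that*

$$\sum_i\min\{1,\sigma_i^2/\lambda^2\}\le d,\qquad\operatorname{tr}(G-G_d)\le T. \tag{4}$$

*From $\widetilde O(nd)$ entries we can compute a symmetric matrix $\bar G$ and numbers $\rho_j>0$ such that, with probability $0.95$,*

$$\|(G-\bar G)^{(j)}\|^2\le\rho_j\ \text{ for all }j,\qquad\sum_j\rho_j=\widetilde O(\lambda^2d+\lambda T).$$

*Proof.* Let $R=G-G_d$. By (4), $\|R\|_2\le\lambda$ and $\|R\|_F^2\le\lambda^2d$. We may therefore assume $T\le\lambda\sqrt{nd}$.

Apply Theorem 1 to $G+(\lambda/n)I$, for which the ridge parameter is at most $(T+\lambda)/d$. Multiplying its output by $1+(T+\lambda)/(\lambda d)$ gives positive numbers

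$$s_j\ge\ell_j:=(G(G+\lambda I)^{-1})_{jj},\qquad\sum_js_j=O(d+T/\lambda)=O(\sqrt{nd}).$$

*Step 1: a square submatrix.* Sample $S$ with probabilities $p_j=\min\{1,C_0s_j\log n\}$. Let $X$ have columns $G^{1/2}e_j/\sqrt{p_j}$ for $j\in S$, and put

$$W=X^\top X,\qquad B=X^\top G^{1/2},\qquad K=G^{1/2}(XX^\top+\lambda I)^{-1}G^{1/2}.$$

The entries of $W$ and $B$ are rescaled entries of $G$. We read $W$, at cost $|S|^2=\widetilde O(nd)$. Lemma 1 gives $K\preceq2G(G+\lambda I)^{-1}$, so

$$\|K\|_2\le2,\qquad K_{jj}\le2s_j. \tag{5}$$

By Markov's inequality, with probability $0.98$ both

$$\sum_{i\ne j\in S}\frac{R_{ij}^2}{p_ip_j}\le100\lambda^2d\qquad\text{and}\qquad\sum_{i\in S}\frac{\|R_{(i)}\|^2}{p_i}\le100\lambda^2d. \tag{6}$$

Also $R\preceq2\lambda G(G+\lambda I)^{-1}$ and $\ell_j\le p_j$, so $R_{jj}/p_j\le2\lambda$. Thus $W$ is the sum of a matrix of rank at most $d$, a diagonal matrix of norm at most $2\lambda$, and a matrix of squared Frobenius norm at most $100\lambda^2d$. It follows that $W$ has at most $101d$ eigenvalues above $3\lambda$. Let $H$ be the span of their eigenvectors.

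*Step 2: regression.* Put $J=(I-P_H)B$. Since $x\mathbf 1_{\{x\le3\lambda\}}\le12\lambda^2/(x+\lambda)$ for $x\ge0$, we have $J^\top J\preceq12\lambda^2K$. By (5) and (6), $\|J^{(j)}\|^2\le24\lambda^2s_j$ and

$$\|J\|_F^2\le\|JV_d\|_F^2+\|B(I-V_dV_d^\top)\|_F^2\le124\lambda^2d.$$

Apply Lemma 2(a) to each column of $B$, at total cost $\widetilde O(nd)$. This gives a matrix $B'$ such that $E=B-B'$ satisfies

$$\|E^{(j)}\|^2\le\kappa s_j,\qquad\|E\|_F^2\le\kappa d,\qquad\text{where }\kappa=250\lambda^2.$$

Each entry of $E$ can be obtained from one entry of $G$.

*Step 3: halving.* We construct subspaces $\mathbb R^S=H_0\supseteq H_1\supseteq\cdots$ and known matrices $Z_i$ with columns in $H_i$, starting from $Z_0=0$. We maintain the invariant that $E_i=P_{H_i}E-Z_i$ satisfies

$$\|E_i^{(j)}\|^2\le2^{-i}\|E^{(j)}\|^2\quad\text{for all }j. \tag{7}$$

Given $H_i$ and $Z_i$, draw a fresh set of columns with the probabilities $p_j$ and read those columns of $E$ in full. This costs $\widetilde O(nd)$. Since $\|E_i^{(j)}\|^2/\kappa\le s_j$, Lemma 1 applies to $\Sigma_i=E_iE_i^\top$ and its sampled version $\widehat\Sigma_i$.

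Let $h=\lfloor2^{-i}d\rfloor$, and let $H_{i+1}$ be the span of the top $h$ eigenvectors of $\widehat\Sigma_i$ within $H_i$. If $\dim H_i\le h$, take $H_{i+1}=H_i$. Because $\operatorname{tr}\Sigma_i\le2^{-i}\kappa d$, the eigenvalues of $\Sigma_i$ after the $h$th are at most $\kappa$. Those of $\widehat\Sigma_i+\kappa I$ are then at most $3\kappa$. Writing $\Pi_i=P_{H_i}-P_{H_{i+1}}$, the lower inequality of Lemma 1 gives

$$\|\Pi_iE_i\|_2^2\le5\kappa.$$

Now apply Lemma 2(b) to each column of $E$, with the subspace $H_{i+1}$ and $\gamma=2^{-i-1}$. This produces $Z_{i+1}$ satisfying (7), at cost $\widetilde O(nd)$.

After $O(\log n)$ rounds the subspace is zero. Put $\widehat B=B'+\sum_i\Pi_iZ_i$. Then $B-\widehat B=\sum_i\Pi_iE_i$, and the terms have orthogonal ranges. Hence

$$\|B-\widehat B\|_2^2=O(\lambda^2\log n),\qquad\|(B-\widehat B)^{(j)}\|^2\le2\kappa s_j. \tag{8}$$

*Step 4: a regularized Nyström approximation.* Let $M=(W+\lambda I)^{-1}$ and $\bar G=\widehat B^\top M\widehat B$. The SVD of $X$ shows that $G-B^\top MB=\lambda K$ and $(MB)^\top MB\preceq K$. Therefore

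$$(G-\bar G)^{(j)}=\lambda K^{(j)}+(B-\widehat B)^\top MB^{(j)}+(M\widehat B)^\top(B-\widehat B)^{(j)}.$$

By (5), $\|K^{(j)}\|^2\le\|K\|_2K_{jj}\le4s_j$ and $\|MB^{(j)}\|^2\le2s_j$. By (8),

$$\|M\widehat B\|_2\le\sqrt2+\|B-\widehat B\|_2/\lambda=O(\sqrt{\log n}).$$

Each of the three terms thus has squared norm $O(\lambda^2s_j\log n)$. Take $\rho_j=C\lambda^2s_j\log n$ for a large constant $C$. The total failure probability is at most $0.03+o(1)$. □

### 4.2 From rows to singular vectors

Call $G+N$ an *$\eta$-noisy copy* of $G$ if the entries of $N$ are independent and centered, and their variances sum to at most $\eta^2$ in each row. We produce such copies by sparsifying the residual, in the manner of Achlioptas and McSherry (2007).

**Lemma 5.** *Suppose that $\bar G$ and $\rho_j$ satisfy the conclusion of Lemma 4, and let $\eta>0$. At expected cost $\widetilde O(n\sum_j\rho_j/\eta^2)$ we can produce an $\eta$-noisy copy of $G$. At the same cost we can produce a symmetric $\widehat G$ with $\|G-\widehat G\|_2\le\eta$ with high probability.*

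*Proof.* Let $D=G-\bar G$ and $\eta_0=\eta/(C\log n)$, with $C$ large. Independently for each ordered pair $(i,j)$, add $D_{ij}/\pi_{ij}$ to $\bar G_{ij}$ with probability

$$\pi_{ij}=\min\{1,(\rho_i+\rho_j)/\eta_0^2\}.$$

The result has mean $G$, and entry $(i,j)$ has variance at most $\eta_0^2D_{ij}^2/(\rho_i+\rho_j)$. These variances sum to at most $\eta_0^2$ in every row and every column. This proves the first claim.

For the second, omit the addition wherever $\pi_{ij}<1$ and $|D_{ij}|>\eta_0\pi_{ij}$. At such a position, $|D_{ij}|\le\eta_0D_{ij}^2/(\rho_i+\rho_j)$. The resulting bias has absolute row and column sums at most $\eta_0$, and hence spectral norm at most $\eta_0$. The remaining centered entries are bounded by $\eta_0$, so matrix Bernstein bounds their contribution by $O(\eta_0\log n)$. Finally, average the matrix with its transpose. □

The singular vectors of $\widehat G$ need not be accurate in every coordinate. We use $\widehat G$ only as a preconditioner, and obtain coordinatewise accuracy from the independence of the noise.

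Call the spectral projector $P$ for $\sigma_a,\dots,\sigma_b$ *isolated* if $\sigma_b-\sigma_{b+1}\ge1$ and either $a=1$ or $\sigma_{a-1}-\sigma_a\ge1$.

**Lemma 6.** *Let $0<\varepsilon\le1$, $L=\lceil\log_2n\rceil+1$ and $\eta=\varepsilon/(420L)$. Suppose we have a symmetric $\widehat G$ with $\|G-\widehat G\|_2\le\eta$, and $O(\log^3n)$ independent $\eta$-noisy copies of $G$. With high probability, for every isolated $P$ and every $j$, we can estimate $\sqrt{P_{jj}}$ to within $(\varepsilon/3)\max_i\sqrt{P_{ii}}$.*

*Proof.* Fix $P$ and let $\tau=\max_iP_{ii}\in[1/n,1]$. For a random complex matrix $X$, define the norms

$$[X]=\sup_{\|x\|=1}\big(\mathbb E\|x^*X\|^2\big)^{1/2},\qquad[X]_{\rm row}=\max_j\big(\mathbb E\|X_{(j)}\|^2\big)^{1/2}\le[X].$$

For a deterministic matrix $A$, and for the noise $N$ of a copy independent of $X$,

$$[AX]\le\|A\|_2[X],\qquad[PX]_{\rm row}\le\sqrt\tau\,[X],\qquad[NX]\le\eta[X]_{\rm row}. \tag{9}$$

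The second inequality holds because the rows of $P$ have norm at most $\sqrt\tau$. The third follows from

$$\mathbb E\|x^*NX\|^2=\sum_{i,j}|x_i|^2\operatorname{Var}(N_{ij})\,\mathbb E\|X_{(j)}\|^2.$$

*A noisy resolvent.* Let $\widehat\sigma_i$ be the eigenvalues of $\widehat G$ in decreasing order. Put $c_i=(\widehat\sigma_i+\widehat\sigma_{i+1})/2$ and $c_0=\widehat\sigma_1+1$. Both $c_{a-1}$ and $c_b$ are at distance at least $0.45$ from the spectra of $G$ and $\widehat G$. With $\Gamma(z)=(zI-G)^{-1}$, evaluation on each eigenvector gives

$$P=\frac1{2\pi}\int_{\mathbb R}\big(\Gamma(c_{a-1}+\mathrm iy)-\Gamma(c_b+\mathrm iy)\big)\,dy. \tag{10}$$

On these two lines, $\Gamma$ and $\widehat\Gamma=(zI-\widehat G)^{-1}$ have norm at most $1/\delta$, where $\delta^2=0.45^2+y^2$. Using $L$ copies $G+N_t$, the same ones for all $z$, define

$$Y_0=\widehat\Gamma,\qquad Y_{t+1}=\widehat\Gamma\big(I+(G+N_t-\widehat G)Y_t\big).$$

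Let $X$ be independent of these copies. Put $E_t=(Y_t-\Gamma)X$ and

$$\Phi(X)=\sqrt\tau\,[X]+[(I-P)X].$$

Since $\Gamma$ commutes with $P$, (9) gives $[\Gamma X]_{\rm row}\le\Phi(X)/\delta$. The resolvent identity gives $[E_0]\le\eta[X]/\delta^2$ and

$$E_{t+1}=\widehat\Gamma\big((G-\widehat G)E_t+N_tE_t+N_t\Gamma X\big).$$

Consequently $[E_{t+1}]\le\frac12[E_t]+\eta\Phi(X)/\delta^2$. As $2^{-L}\le\sqrt\tau$, we obtain $[E_L]\le3\eta\Phi(X)/\delta^2$.

Define $\widetilde P$ by replacing $\Gamma$ with $Y_L$ in (10). The integral converges because $Y_L-\Gamma=O(y^{-2})$. Minkowski's inequality and $\int\delta^{-2}dy=\pi/0.45$ yield

$$[(\widetilde P-P)X]\le\gamma\,\Phi(X),\qquad\gamma=7\eta=\frac\varepsilon{60L}. \tag{11}$$

*A product of noisy projectors.* Take independent copies $\widetilde P_0,\dots,\widetilde P_{L-1}$ of $\widetilde P$, and set

$$X_0=I,\qquad X_{t+1}=\widetilde P_tX_t,\qquad D_t=(\widetilde P_t-P)X_t.$$

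By (11), $[X_t]\le(1+2\gamma)^t\le2$. Since $(I-P)X_t=(I-P)D_{t-1}$ for $t\ge1$,

$$[D_0]\le\gamma(\sqrt\tau+1),\qquad[D_t]\le\gamma\big(2\sqrt\tau+[D_{t-1}]\big).$$

Induction gives $[D_t]\le4\gamma\sqrt\tau+\gamma^{t+1}$. In particular, $[D_t]\le5\gamma$ for all $t$, and $[D_{L-1}]\le5\gamma\sqrt\tau$. Now

$$X_L-P=\sum_{t<L-1}PD_t+D_{L-1},$$

so (9) gives $[X_L-P]_{\rm row}\le5\gamma L\sqrt\tau=\varepsilon\sqrt\tau/12$.

Row $j$ of $P$ has norm $\sqrt{P_{jj}}$. By Markov's inequality, the norm of row $j$ of $X_L$ is within $\varepsilon\sqrt\tau/3$ of this with probability at least $15/16$. Take the median of $O(\log n)$ repetitions, and a union bound over the at most $n^3$ triples $(a,b,j)$. The same $O(L^2\log n)$ noisy copies serve for all of them. □

### 4.3 Entry bound

Assume (4) with $\lambda\le\varepsilon\le1$, and run the procedures of Lemmas 4, 5 and 6 in turn. Stop if the cost of the last two exceeds one hundred times its expectation. With probability at least $0.9$, we obtain the estimates of Lemma 6 from

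$$\widetilde O\Big(nd+\frac{n\lambda T}{\varepsilon^2}\Big) \tag{12}$$

entries. Balancing the two terms gives our main result.

**Theorem 4.** *Let $1\le k\le n/4$, $0\le T\le\sqrt nF$ and $0<\varepsilon\le1$, and define $q$ by (2). To estimate $\mu(V_k)$ within a factor $1+\varepsilon$ on $\mathcal G(n,k,T,F)$, it is necessary to read $\Omega(n(k+q))$ entries and sufficient to read $\widetilde O(n(k+q))$.*

*Proof.* Theorems 2 and 3 give the lower bound. When $q<2\cdot10^4$, Theorem 2 alone suffices.

For the upper bound, if $0<F^2\le\varepsilon T$, take

$$\lambda=(\varepsilon^2F^2/T)^{1/3},\qquad d=k+\lceil F^2/\lambda^2\rceil.$$

Otherwise take $\lambda=\varepsilon$ and $d=k+\lceil T/\varepsilon\rceil$. If $d\ge n$, read the whole matrix. If $d<n$, then (4) holds with $\lambda\le\varepsilon$, and (12) is $\widetilde O(n(k+q))$.

The projector onto each of the top $k$ singular vectors is isolated, and $\mu(V_k)$ is the largest value of $\sqrt{nP_{jj}}$ over these projectors and all $j$. The largest estimate therefore has relative error at most $\varepsilon/3$. Dividing it by $1-\varepsilon/3$ gives a number in $[\mu,(1+\varepsilon)\mu]$. □

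Taking $P=V_kV_k^\top$ shows that the same upper bound holds for the leverage coherence $\frac nk\max_jP_{jj}$ used by Gittens (2011). In that case only the gap $\sigma_k-\sigma_{k+1}\ge1$ is needed.

**Corollary 1.** *Consider the estimation of $\mu(V_1)$ for SPSD matrices with $\sigma_1-\sigma_2\ge1$.*

*(a) Under the promise $\operatorname{tr}(G-G_1)\le1/100$, a factor-two estimate costs $\widetilde\Theta(n)$ entries.*

*(b) Under the promise $\|G-G_1\|_F\le1/100$, it costs $\widetilde\Theta(n^{4/3})$ entries. For $2\le M\le n^{1/4}$, a factor-$M$ estimate requires $\Omega((n/M)^{4/3})$ entries.*

*(c) Under the promise $\sigma_i\le i^{-\beta}$ for $i\ge2$, where $1/2\le\beta\le1$, a factor-two estimate costs $\widetilde\Theta(n^{2/(1+\beta)})$ entries.*

*Proof.* Theorem 2 gives a lower bound of $\Omega(n)$ in every case. Part (a) is Theorem 4 with $T=F=1/100$. Part (b) follows from Theorems 3 and 4 with $F=1/100$, $T=\sqrt nF$ and $\varepsilon=M-1$.

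For (c), let $r=n^{(1-\beta)/(1+\beta)}$. Condition (4) holds with $\lambda=r^{-\beta}$, $d=O(r\log n)$ and $T=O(n^{1-\beta}\log n)$, so (12) is $\widetilde O(nr)$.

For the lower bound, let $m=\lfloor cr\rfloor$ for a small constant $c$. If $m<2$, the bound $\Omega(n)$ suffices. Otherwise use Lemma 3 with $b=\lfloor n/m\rfloor$, $\lambda=m^{-\beta}/8$ and $\theta=n^{-\beta}/4$, and pad with zeros. Then (3) implies the promise, and $\lambda\theta b\ge n^{1-\beta}m^{-1-\beta}/64>196$. □

## 5 Conclusion and future work

We have determined, up to logarithmic factors, how far the proposal to estimate coherence from a subset of entries can be taken. In the exact low-rank setting, checking the hypothesis of the Nyström guarantee costs as much as reconstructing the matrix, up to a constant. In the full-rank setting, the cost depends on both the trace and the Frobenius norm of the tail, and it can exceed the cost of low-rank approximation by a factor of nearly $n^{1/3}$.

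Our estimator is given bounds on the gap and the tail, and we have counted only the entries it reads. It would be useful to have a version that adapts to unknown bounds and whose running time is close to its entry cost. We have also not determined the exponent for power-law decay with $\beta<1/2$, or matched the lower bound of Corollary 1(b) for growing $M$.

## References

D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. In *Foundations of Computer Science*, 2020.

R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. `arXiv:2608.00840`, 2026.

P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In *Symposium on Discrete Algorithms*, 2006.

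P. Drineas, M. Magdon-Ismail, M. W. Mahoney, and D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research*, 13, 2012.

A. Gittens. The spectral norm error of the naïve Nyström extension. `arXiv:1110.5305`, 2011.

A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17, 2016.

N. Menand and E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. `arXiv:2607.08556`, 2026.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *Symposium on Simplicity in Algorithms*, 2021.

M. Mohri and A. Talwalkar. Can matrix coherence be efficiently and accurately estimated? In *Conference on Artificial Intelligence and Statistics*, 2011. See also `arXiv:1009.0861`.

C. Musco and C. Musco. Recursive sampling for the Nyström method. In *Neural Information Processing Systems*, 2017.

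C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In *Foundations of Computer Science*, 2017.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6), 1991.

D. Palitta and S. Portaro. Reliable randomized estimators for leverage scores, matrix coherence, and Lewis weights. `arXiv:2612.03630`, 2026.

A. Talwalkar and A. Rostamizadeh. Matrix coherence and the Nyström method. In *Uncertainty in Artificial Intelligence*, 2010. `arXiv:1408.2044`.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.
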